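\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\adaptg}{AdaPT$_g$}

\title{Audited AdaPT: The exact price of false discovery control\\ in exponentially many subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of discoveries with small false discovery rate (FDR) can have FDR near one on the part that a particular reader cares about. We study lists that control the FDR at level $\alpha$ within each of $N$ arbitrary overlapping subgroups. This criterion runs from ordinary FDR control at $N=1$ to familywise error control at $N=2^n$. We introduce an interactive procedure, built on the stretched masking function of Chao and Fithian, that meets it in finite samples for independent $p$-values. The guarantee holds for any analyst and any working model, even when the subgroups are chosen interactively. We then determine the worst-case price of the criterion over all procedures. Suppose that there are $k$ discoveries to be made, each with local false discovery rate $\ell$. If $N\ll k$, nearly all of them can be reported whenever $\ell<\alpha$. If $k\ll N\le e^{o(k)}$, the optimal power tends to $\min\{1,\alpha/(1-e^{-a})\}$, where $a=\lim \ell\log(N/k)$. For Gaussian test statistics we find the sharp discovery boundary for every $N$, which moves from the Benjamini--Hochberg boundary to the Bonferroni boundary.
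\end{abstract}

\section{Introduction}

\subsection{Multiple Testing with Subgroups}

The output of a large multiple testing study is seldom used as a whole. One reader extracts the discoveries in a biological pathway, another those in a region of the brain, and a third those with a rare annotation. The false discovery rate of \citet{BH} is an average over the entire list, and it promises nothing to any of these readers. This is a long-standing objection to FDR control \citep{FR,Efron,GS}.

We observe a $p$-value $p_i$ and a fixed covariate $x_i$ for each null hypothesis $H_i$, $i\in[n]$, and we report one rejection set $\cR$. Let $\cG=\{G_1,\dots,G_N\}$ be a family of subsets of $[n]$, which we call {\em subgroups}. Write $R_j=|\cR\cap G_j|$, and let $V_j$ be the number of true nulls in $\cR\cap G_j$. We require
\begin{equation}\label{eq:goal}
\FDR_j\;=\;\EE\left[\frac{V_j}{\max\{R_j,1\}}\right]\;\le\;\alpha\qquad\text{for every } j=1,\dots,N .
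\end{equation}
The subgroups may overlap in any way, may be of any size, and may contain no signal at all. For $\cG=\{[n]\}$, condition \eqref{eq:goal} is FDR control. If $\cG$ contains every subset, it contains the set of true nulls, and \eqref{eq:goal} is equivalent to control of the familywise error rate (FWER).

Methods are available for disjoint subgroups \citep{LZ} and for a filter fixed in advance \citep{KSB}; we review them in Section~\ref{sec:review}. To our knowledge, the literature does not say how much power survives \eqref{eq:goal} when the subgroups outnumber the discoveries. One might expect that only FWER control is then possible.

We show that the price is only logarithmic, and we find its exact constant. It is best stated in terms of the {\em local false discovery rate} (lfdr), the posterior probability that $H_i$ is true given $x_i$ and $p_i$. If there are $k$ discoveries to be made, the largest lfdr at which nearly all of them can be reported, whatever the family, is asymptotically
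\begin{equation}\label{eq:headline}
\alpha\quad\text{if } N\ll k,\qquad\qquad
\frac{-\log(1-\alpha)}{\log(N/k)}\quad\text{if } k\ll N\le e^{o(k)} .
\end{equation}
Section~\ref{sec:proc} introduces a procedure that attains these thresholds and gives its finite-sample guarantees. Section~\ref{sec:impl} discusses tuning and examples. Section~\ref{sec:compare} shows that no procedure does better, and gives the limit of the optimal power (Theorems~\ref{thm:price} and~\ref{thm:gauss}). Proofs are in the appendix.

\subsection{Masking and the \adaptg{} Procedure}

The AdaPT procedure of \citet{AdaPT} lets an analyst fit any model to partially hidden $p$-values. We use the generalization \adaptg{} of \citet{CF}. Fix $0<\alpha_m\le\lambda<\nu\le 1$, and define the {\em stretch} $\zeta=(\nu-\lambda)/\alpha_m$. Hypothesis $i$ is {\em red} if $p_i\in[0,\alpha_m]$ and {\em blue} if $p_i\in[\lambda,\nu]$. The analyst initially sees
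\[
m_i=\begin{cases}(\nu-p_i)/\zeta&\text{if $i$ is blue},\\ p_i&\text{otherwise.}\end{cases}
\]
For $i$ in the masked set $\cM_0=\{i:m_i\le\alpha_m\}$, she cannot tell whether $p_i$ is the red value $p_{i,0}=m_i$ or the blue value $p_{i,1}=\nu-\zeta m_i$. In \adaptg{} she unmasks hypotheses one at a time. She stops when the numbers $A$ and $R$ of masked blue and red hypotheses satisfy $(1+A)/(\zeta R)\le\alpha$, and rejects the red ones that remain.

Throughout, we make the same assumption as \citet{CF}:
\begin{enumerate}[(A)]
\item The null $p$-values are independent of each other and of the non-null $p$-values, and each has a non-decreasing density.
\end{enumerate}
Under (A), a masked null is at least $\zeta$ times as likely to be blue as red.

For statements about power, suppose that the $p_i$ are independent with densities $f(p\mid x_i)$, as in the conditional two-groups model, and put
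\begin{equation}\label{eq:ell}
\ell_i=\frac{f(p_{i,1}\mid x_i)}{f(p_{i,0}\mid x_i)},\qquad i\in\cM_0 .
\end{equation}
Given the masked data, the odds that $i$ is blue are $\zeta\ell_i$. If the nulls are uniform and the alternatives put no mass on the blue region, then $\ell_i$ is exactly the lfdr at $p_{i,0}$.

\subsection{Shortcomings of an Overall Guarantee}

The obvious ways of approaching \eqref{eq:goal} fall short.

\begin{enumerate}[(i)]
\item {\em Capping the $p$-values.} \citet{CF} point out that an investigator can steer AdaPT toward rejecting a favorite hypothesis. Their cap $\alpha_m$ bounds her chance of success with one null favorite. If she has $F$ uniform null favorites and keeps them masked until the procedure stops, one of them is rejected as soon as one is red. That event has probability $1-(1-\alpha_m)^F$.

\item {\em Lowering the level.} Suppose that one subgroup consists of $n/2$ uniform nulls. A rule that rejects everything below a common threshold must, with probability $1-\alpha$, keep the threshold below the smallest $p$-value in that subgroup. This is of the Bonferroni order $1/n$.

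\item {\em Testing each subgroup separately.} When subgroups overlap, the separate lists cannot simply be combined. Their union carries false discoveries from one subgroup into another, and their intersection removes true discoveries from the denominators in \eqref{eq:goal}.
\end{enumerate}

\section{The Audited \adaptg{} Procedure}\label{sec:proc}

\subsection{Analysts and Referees}

At step $t$ the analyst selects a masked hypothesis $i_t$, and either {\em nominates} it for rejection or {\em discards} it. Each subgroup is represented by a {\em referee}, who announces whether $i_t$ belongs to it. The color of $i_t$ is then revealed.

The analyst and the referees may use, in any way they like, the covariates, the masked values, the colors revealed so far, earlier decisions, and independent randomness. We write $\cF_{t-1}$ for this information. In contrast to \adaptg, they are not told how many of the masked hypotheses are blue. A fixed subgroup corresponds to a referee who ignores the data. A referee may also refit a neural network after every step and use it to pick out the nominations that look least credible. To control the overall FDR as well, we include $[n]$ as a subgroup.

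\subsection{The Audit}

Each subgroup holds a {\em budget} $W_j$, which starts at $L_j$. Blue nominations in the subgroup decrease it and red nominations increase it. A nomination that belongs to the subgroups in $J_t$ is approved with probability
\begin{equation}\label{eq:rho}
\rho_t=\Bigg(1+\sum_{j\in J_t}\frac{1}{e^{W_j}-1}\Bigg)^{-1},
\end{equation}
and the hypothesis is rejected if it is both approved and red. Algorithm~\ref{alg} gives the full definition.

\begin{algorithm}[h]
\caption{Audited \adaptg}\label{alg}
\textbf{Input:} data $(x_i,p_i)_{i\in[n]}$, masking parameters, debit $h\in(0,1)$, credit $c>0$, budgets $L_j>0$.\\
Initialize: $W_j=L_j$ for all $j$, and $\cR=\emptyset$.
\begin{algorithmic}[1]
\For{$t=1,2,\dots$, until the analyst stops or nothing is masked}
\State The analyst nominates or discards a masked $i_t$. The referees announce $J_t=\{j:i_t\in G_j\}$.
\State Compute $\rho_t$ from \eqref{eq:rho} if $i_t$ is nominated, and set $\rho_t=0$ otherwise.
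\State Draw an independent coin $\xi_t\sim\mathrm{Bern}(\rho_t)$, and unmask $i_t$.
\If{$i_t$ is blue}
\State $W_j\gets W_j-h\rho_t$ for all $j\in J_t$.
\Else
\State $W_j\gets W_j+c\rho_t$ for all $j\in J_t$. If $\xi_t=1$, add $i_t$ to $\cR$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Two features of \eqref{eq:rho} matter. A subgroup with a large budget contributes only about $e^{-W_j}$ to the sum, so a very large number of such subgroups has little effect. A subgroup with a small budget contributes about $1/W_j$, which acts as a barrier. Indeed $\rho_t\le 1-e^{-W_j}<W_j$ for each $j\in J_t$, so
\begin{equation}\label{eq:positive}
W_j>0\quad\text{at every step, for every } j .
\end{equation}

\subsection{FDR Control and Power}

Define
\[
\eta=h\zeta,\qquad a_j=L_j/\eta,\qquad \delta=c/\eta .
\]
Roughly speaking, a false discovery costs $\eta$ units of budget. Subgroup $j$ can therefore afford $a_j$ false discoveries on average at the outset, and $\delta$ more for each discovery it receives.

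\begin{theorem}\label{thm:fdr}
Assume (A), $\zeta\ge 8$ and $\delta\le 1/10$. For any analyst, any referees and every $j$,
\[
\FDR_j\;\le\;1-e^{-a_j}+\delta\left(\log(1/\delta)+5+2a_j\right).
\]
The bound also holds conditionally on the masked data and the non-null $p$-values.
\end{theorem}

The proof is in Appendix~\ref{app:fdr}. The bound does not involve $N$ or the way in which the subgroups overlap. These affect only the power.

A stretched mask is needed for a conditional guarantee of this kind. Suppose that every singleton is a subgroup and every masked hypothesis is red. If $i$ were a uniform null and all the others were non-null, these colors would have conditional probability $1/(1+\zeta)$. So $H_i$ can be rejected with probability at most $\alpha(1+\zeta)$, which is only $2\alpha$ for the symmetric mask of the original AdaPT.

To describe the power, let $D$ be the number of red nominations that are not rejected, and set
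\[
\Psi(w)=-\log(1-e^{-w}),\qquad \Psi_0=\sum_{j=1}^N\Psi(L_j),\qquad
\bar h=-\log(1-h),\qquad \underline c=1-e^{-c}.
\]
Note that $\Psi(w)\le 2e^{-w}$ for $w\ge\log 2$.

\begin{theorem}\label{thm:power}
The following hold for any referees.
\begin{enumerate}[(a)]
\item For any analyst and any distribution of the data, if $A$ is the number of blue nominations, then
$\EE D\le(\bar h\,\EE A+\Psi_0)/\underline c$.
\item Suppose that the $p$-values are independent and that every nomination has $\ell_i\le\ell$, where $\bar h\zeta\ell<\underline c$. Then
\[
\EE D\;\le\;\frac{\Psi_0}{\underline c-\bar h\zeta\ell}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:power} is proved in Appendix~\ref{app:power}. By part (a), an analyst with an imperfect model pays in proportion to her blue nominations, and a bad subgroup cannot set off a cascade of losses through the subgroups that overlap it. In part (b) the bound does not grow with the number of nominations.

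The two theorems explain the second threshold in \eqref{eq:headline}. With a common budget $L$, the loss is of order $Ne^{-L}$, which is $o(k)$ once $L$ is a little larger than $\log(N/k)$. Theorem~\ref{thm:fdr} then allows $\eta\approx L/(-\log(1-\alpha))$. For small $h$ and large $c$, part (b) applies to every $\ell$ slightly below $1/\eta$.

\subsection{Few Subgroups}\label{sec:few}

When $N\ll k$, a subgroup with only a handful of discoveries can be given up altogether. We identify such subgroups by {\em rehearsal}.

Fix integers $K$ and $T$, and draw $\tau$ uniformly from $[T]$ without revealing it. The analyst divides her steps into rounds. At the start of each of the rounds $1,\dots,\tau$, all budgets are set to $1$. At the end of a round $r<\tau$, each subgroup with fewer than $K$ rejections in that round is {\em closed}, and the rejections of the round are erased. From then on, $\rho_t=0$ for every member of a closed subgroup. At the end of round $\tau$ nothing is erased or closed, and Algorithm~\ref{alg} runs on to completion.

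\begin{theorem}\label{thm:few}
Fix $\zeta>0$ and $0<\ell<\alpha<1$. There are $h,c,K,T$ and $C$, depending only on $(\zeta,\ell,\alpha)$, with the following properties.
\begin{enumerate}[(a)]
\item Under (A), the procedure with rehearsal satisfies \eqref{eq:goal} for any analyst and any referees.
\item Suppose that the $p$-values are independent and the subgroups are fixed. Let $k$ be the expected number of red hypotheses with $\ell_i\le\ell$. An analyst who nominates $\{i\in\cM_0:\ell_i\le\ell\}$ can choose the rounds so that $\EE D\le C\sqrt{Nk}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:few}.

\section{Implementation}\label{sec:impl}

\subsection{Tuning parameters}

Step $t$ of the audit takes $O(1+|J_t|)$ operations. The following default depends only on $\alpha$, $N$, and the number $\Delta$ of discoveries that the user is prepared to lose. Its constants are not optimized.

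\begin{corollary}\label{cor:default}
Take $h=1/2$, $c=1$, $\zeta=2\eta$ and $L_j=L$ for all $j$, where
\[
L=\log\left(e+\frac{8N}{\Delta}\right),\qquad \eta=\frac{2}{\alpha}\left(L+\log\frac2\alpha+5\right).
\]
Then \eqref{eq:goal} holds under (A). If the $p$-values are independent and every nomination has $\ell_i\le 1/(4\eta)$, then $\EE D\le\Delta$.
\end{corollary}

\begin{proof}
We have $\eta\ge 12$, $\delta=1/\eta$ and $2a_j\le1$. Theorem~\ref{thm:fdr} gives $\FDR_j\le(L+\log\eta+6)/\eta$. This is at most $\alpha$ because $\log\eta\le\alpha\eta/2+\log(2/\alpha)-1$. In Theorem~\ref{thm:power}(b), the denominator is $1-e^{-1}-\frac12\log2>\frac14$ and the numerator is at most $2Ne^{-L}\le\Delta/4$.
\end{proof}

In practice the analyst would nominate $i$ when an estimate of $\ell_i$ falls below the threshold. The conditional Gaussian mixture model of \citet{CF} supplies such estimates from masked data. Errors in them do not affect Theorem~\ref{thm:fdr}.

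\subsection{Choosing the subgroups}

\textbf{Regions of the covariate space.} A class of regions with VC dimension $d\le n$ induces at most $(en/d)^d$ subgroups, by Sauer's lemma. One list can therefore control the FDR in all boxes, balls or halfspaces, however small, with an lfdr threshold of order $\alpha/(d\log n+\log(1/\alpha))$.

\textbf{Every subgroup with a short description.} Fix a prefix code for the subsets of $[n]$, and let $L_j=B_j\log2$ if $G_j$ has a codeword of $B_j$ bits. Kraft's inequality gives $\Psi_0\le2$. With $c=1$, every subset then has $\FDR_j=O((B_j+\log\eta)/\eta)$. This protects against an investigator whose favorites we do not know, provided they are simple to describe.

\textbf{Parts of the list.} A rejected hypothesis has $m_i=p_i$, so a referee can select the discoveries whose $p$-values lie in a given band. A referee can also claim $i_t$ exactly when $r-1$ rejections have been made. Then \eqref{eq:goal} says that the $r$th entry of the list is a false discovery with probability at most $\alpha$.

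\textbf{Subgroups chosen afterwards.} Condition \eqref{eq:goal} does not cover a reader who chooses $j$ after seeing the results. For her, inequality \eqref{eq:late} of the appendix and a union bound apply. Under the conditions of Theorem~\ref{thm:fdr}, with probability at least $1-\gamma$, we have $V_j\le 2.5\,\delta R_j+2a_j+\log(N/\gamma)$ for all $j$ at once.

\section{Comparison of audited \adaptg{} with other methods}\label{sec:compare}

\subsection{Review of related methods}\label{sec:review}

The closest guarantee that we know of is due to \citet{LZ}. They assemble e-values from separate runs of the procedure of \citet{BC}, and control the FDR overall and within each cell of a partition. Focused BH \citep{KSB} controls the FDR after a prespecified filter, which can be more general than restriction to a subgroup. It applies a common threshold to all $p$-values.

Other methods address different questions. The p-filter \citep{pfilter} controls the FDR with groups counted as the units of discovery. Simultaneous confidence bounds \citep{GS,KR} report an upper bound on the false discovery proportion of any subset, but do not arrange for that bound to be small. The support line procedure \citep{SXF} controls the largest lfdr on the list in a two-groups model without covariates.

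Our construction borrows three ideas. Budgets that are replenished by discoveries come from alpha-investing \citep{FS}. Giving each subgroup a weight that counts only on its own members is the method of sleeping experts \citep{FSSW}, which \citet{BL} and \citet{TH} apply to prediction over overlapping groups. Bounding false discoveries with an exponential supermartingale, as we do in Lemma~\ref{lem:late}, follows \citet{KR}. The regret bounds for sleeping experts involve $\log N$ for each group. The barrier in \eqref{eq:rho} is what allows a budget of $\log(N/k)$, and with it the exact constant.

\subsection{Comparison with all valid procedures}

Let each hypothesis be non-null independently with probability $k/n$, and let $S$ be the set of non-nulls. Given $S$, the $p$-values are independent. They are uniform outside $S$ and have a common known distribution on $S$. Call a procedure {\em valid for $\cG$} if \eqref{eq:goal} holds conditionally on every value of $S$. The procedure may be randomized, may depend on $\cG$ and on the model, and need not use masking. The best power that can be guaranteed with $N$ subgroups is
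\[
\Pow(N)=\min_{|\cG|\le N}\;\;\sup_{\text{procedures valid for }\cG}\;\frac{\EE|\cR\cap S|}{k}.
\]
In all limits below, $\alpha\in(0,1)$ is fixed, $k\to\infty$ and $k/n\to0$.

First let the non-null $p$-values be uniform on $[0,p_*]$. Every $p$-value below $p_*$ then has the same lfdr,
\[
\ell=\frac{(n-k)p_*}{(n-k)p_*+k}.
\]

\begin{theorem}\label{thm:price}
In this model:
\begin{enumerate}[(a)]
\item If $N/k\to0$ and $\ell\to\ell_0\in(0,1)$, then $\Pow(N)\to\min\{1,\alpha/\ell_0\}$.
\item If $N/k\to\infty$, $\log N=o(k)$ and $\ell\log(N/k)\to a\in(0,\infty)$, then
\[
\Pow(N)\;\to\;\min\left\{1,\;\frac{\alpha}{1-e^{-a}}\right\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:price}, proved in Appendix~\ref{app:price}, is the precise form of \eqref{eq:headline}. Below the thresholds, the procedures of Section~\ref{sec:proc} have power tending to one for every family, and they remain valid under (A) alone. Above the thresholds, nothing improves on running them at a higher level with a suitable probability and otherwise rejecting nothing. When $N$ and $k$ are of the same order, Corollary~\ref{cor:default} gives $\Pow(N)\to1$ whenever $\ell\to0$.

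The hardest family is a simple one: $N$ independent sparse binary annotations, each covering about $\log(N/k)$ signals on average. By chance, many more than $k$ of these subgroups contain no signal. They are then too numerous for the false discoveries to avoid them, and the number falling in a typical one is approximately Poisson with mean $a$.

\subsection{Gaussian test statistics}

Now let $p_i=1-\Phi(z_i)$, where $z_i\sim\cN(\mu,1)$ for $i\in S$ and $z_i\sim\cN(0,1)$ otherwise. Define
\[
L_*=\min\big\{k,\;\max\{1,\log(N/k)\}\big\},\qquad z_*=\Phi^{-1}\left(1-\frac{k}{nL_*}\right).
\]

\begin{theorem}\label{thm:gauss}
Let $\mu=z_*+b$ for a fixed $b\in\mathbb{R}$. For every sequence $N\ge1$,
\[
\Pow(N)\;\to\;\alpha+(1-\alpha)\Phi(b).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The term $\alpha$ comes from the trivial option of rejecting everything with probability $\alpha$. The content of the theorem is the location $z_*$ of the boundary, which Table~\ref{tab} summarizes. Polynomially many subgroups reduce the $p$-value threshold by only a logarithmic factor. The Bonferroni threshold is forced only when their number is exponential in $k$.

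\begin{table}[h]
\centering
\caption{The discovery boundary on the $p$-value scale}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Number of subgroups & $1-\Phi(z_*)$ & \\
\midrule
$N\le ek$ & $k/n$ & Benjamini--Hochberg\\
$ek\le N\le ke^k$ & $k/(n\log(N/k))$ & \\
$N\ge ke^k$ & $1/n$ & Bonferroni\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Extension to other masks}

The proofs of FDR control use only one property of the data: a null hypothesis, at the moment it is selected, is red with conditional probability at most $1/(1+\zeta)$. They therefore apply to the comb-shaped mask of \citet{CF} and to their one-sided and interval nulls. Theorem~\ref{thm:few}(a) allows $\zeta=1$, so it also applies to the signs of knockoff statistics \citep{BC}.

\subsection{Limitations}

Like \adaptg, our procedure assumes independent null $p$-values. It is also randomized. Its running time is proportional to the number of memberships examined, so exponentially large families are computationally feasible only when the sum in \eqref{eq:rho} can be evaluated implicitly. Theorems~\ref{thm:price} and~\ref{thm:gauss} concern the worst family of a given size, and a particular family may be cheaper. We have not found the limit in the uniform model when $N/k$ and $\ell$ both tend to positive constants, and we have not evaluated the method empirically.

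\subsection{Summary}

A single list can control the FDR in far more subgroups than it has entries. Subgroups cost nothing asymptotically, beyond requiring an lfdr below $\alpha$, as long as there are many fewer of them than discoveries. Once there are many more, the admissible lfdr falls to $-\log(1-\alpha)/\log(N/k)$. The audit attains this threshold while leaving the analyst free to use any model, and no procedure can improve on it.

\begin{thebibliography}{99}\small
\bibitem[Barber and Cand\`es(2015)]{BC} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. {\em Annals of Statistics}, 43, 2015.
\bibitem[Barber and Ramdas(2017)]{pfilter} R.~F. Barber and A. Ramdas. The p-filter: multilayer false discovery rate control for grouped hypotheses. {\em JRSS B}, 79, 2017.
\bibitem[Benjamini and Hochberg(1995)]{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\em JRSS B}, 57, 1995.
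\bibitem[Blum and Lykouris(2020)]{BL} A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. {\em ITCS}, 2020.
\bibitem[Chao and Fithian(2021)]{CF} P. Chao and W. Fithian. AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812, 2021.
\bibitem[Efron(2008)]{Efron} B. Efron. Simultaneous inference: when should hypothesis testing problems be combined? {\em Annals of Applied Statistics}, 2, 2008.
\bibitem[Finner and Roters(2001)]{FR} H. Finner and M. Roters. On the false discovery rate and expected type I errors. {\em Biometrical Journal}, 43, 2001.
\bibitem[Foster and Stine(2008)]{FS} D.~P. Foster and R.~A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. {\em JRSS B}, 70, 2008.
\bibitem[Freund et~al.(1997)]{FSSW} Y. Freund, R.~E. Schapire, Y. Singer and M.~K. Warmuth. Using and combining predictors that specialize. {\em STOC}, 1997.
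\bibitem[Goeman and Solari(2011)]{GS} J.~J. Goeman and A. Solari. Multiple testing for exploratory research. {\em Statistical Science}, 26, 2011.
\bibitem[Katsevich and Ramdas(2020)]{KR} E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. {\em Annals of Statistics}, 48, 2020.
\bibitem[Katsevich et~al.(2023)]{KSB} E. Katsevich, C. Sabatti and M. Bogomolov. Filtering the rejection set while preserving false discovery rate control. {\em JASA}, 118, 2023.
\bibitem[Lei and Fithian(2018)]{AdaPT} L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. {\em JRSS B}, 80, 2018.
\bibitem[Li and Zhang(2023)]{LZ} G. Li and X. Zhang. A general framework for multiple testing via e-value aggregation and data-dependent weighting. arXiv:2312.02905, 2023.
\bibitem[Soloff et~al.(2024)]{SXF} J.~A. Soloff, D. Xiang and W. Fithian. The edge of discovery: controlling the local false discovery rate at the margin. {\em Annals of Statistics}, 52, 2024.
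\bibitem[Tosh and Hsu(2022)]{TH} C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. {\em ICML}, 2022.
\end{thebibliography}

\appendix
\section{Guarantees for the Audit}

\subsection{FDR Control}\label{app:fdr}

Let $\cE_t$ be generated by $\cF_t$ and the non-null $p$-values. Given $\cE_0$, the colors of the masked nulls are independent by (A). A masked null with density $f_i$ is red with probability
\[
\frac{f_i(p_{i,0})}{f_i(p_{i,0})+\zeta f_i(p_{i,1})}\le\frac1{1+\zeta},
\]
because $p_{i,1}\ge p_{i,0}$. Adaptively revealing some coordinates of an independent vector does not change the law of the others. Given $\cE_{t-1}$, the quantities $i_t,J_t,\rho_t$ are therefore known, the coin $\xi_t$ is independent of the color, and one of two cases holds. Either $i_t$ is non-null and its color is known, or it is null and is red with a probability $r$ that satisfies
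\begin{equation}\label{eq:odds}
1-r\ge\zeta r .
\end{equation}

Fix a subgroup and drop the index $j$. Let $R_t$, $V_t$ and $W_t$ be its numbers of discoveries and false discoveries and its budget after step $t$. Let $R$, $V$ and $\FDP=V/\max\{R,1\}$ be the final values. These processes change only when $j\in J_t$, so we consider only such steps and write $\rho=\rho_t$. There are at most $n$ steps, so optional stopping applies. All expectations in this subsection may be read as conditional on $\cE_0$.

We treat small and large values of $R$ separately. Let $H(K)=\sum_{l=1}^K1/l$.

\begin{lemma}\label{lem:early}
If $\eta>c$, then for every integer $K\ge1$,
\[
\EE\big[\FDP\cdot1\{R\le K\}\big]\le1-\exp\left(-\frac{L+cH(K)}{\eta-c}\right).
\]
\end{lemma}

\begin{proof}
Let $\Pi_t$ be the product of $1-1/l$ over those $l\le R_t$ for which the $l$th discovery in the subgroup is false. A false $l$th discovery multiplies $1-V_t/\max\{R_t,1\}$ by $1-1/l$, and a true discovery does not decrease it. Hence $V_t/\max\{R_t,1\}\le1-\Pi_t$.

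Put $\kappa=1/(\eta-c)$ and
\[
M_t=\Pi_t\exp\left(\kappa cH(R_t)-\frac{\kappa W_t}{R_t+1}\right).
\]
We claim that $M_t$ is a submartingale. Let $s=1/(R_{t-1}+1)$. By \eqref{eq:positive}, $W_t/(R_t+1)\le sW_t$. Therefore $M_t\ge M_{t-1}X$, where
\[
X=\begin{cases}
e^{\kappa sh\rho}&\text{if $i_t$ is blue},\\
e^{\kappa sc(\xi_t-\rho)}&\text{if $i_t$ is red and non-null},\\
(1-s\xi_t)\,e^{\kappa sc(\xi_t-\rho)}&\text{if $i_t$ is red and null.}
\end{cases}
\]
In the first case $X\ge1+\kappa sh\rho$. In the second, the average of $X$ over the coin is at least $1$ by Jensen's inequality. This settles the case of a non-null $i_t$. In the third case, the average over the coin is at least $(1-s\rho)e^{-\kappa sc\rho}\ge1-s\rho(1+\kappa c)$. So for a null $i_t$, \eqref{eq:odds} gives
\[
\EE[X\mid\cE_{t-1}]-1\;\ge\;s\rho\big[(1-r)\kappa h-r(1+\kappa c)\big]\;\ge\;s\rho r\,[\kappa\eta-1-\kappa c]\;=\;0 .
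\]

Let $\sigma$ be the time of the $K$th discovery in the subgroup, or the final time if there is none. By optional stopping and \eqref{eq:positive},
\[
e^{-\kappa L}=M_0\le\EE M_\sigma\le e^{\kappa cH(K)}\,\EE\Pi_\sigma .
\]
On $\{R\le K\}$ there is no discovery after $\sigma$. Hence $\FDP\cdot1\{R\le K\}\le1-\Pi_\sigma$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:late}
For $0<\kappa<1/c$, let $u=\log\big(1+\zeta(1-e^{-\kappa h})\big)$ and $v=-\log(1-\kappa c)$. There is a random variable $E\ge0$, with $\PP(E\ge y)\le e^{-y}$ for all $y\ge0$, such that
\[
uV\le vR+\kappa L+E .
\]
\end{lemma}

\begin{proof}
Let $M_t=\exp\big(uV_t-vR_t+\kappa(W_t-L)\big)$. We average $M_t/M_{t-1}$ over the coin. If $i_t$ is blue, the result is
\[
e^{-\kappa h\rho}\le1-\rho(1-e^{-\kappa h}),
\]
by convexity. If $i_t$ is red and non-null, it is
\[
e^{\kappa c\rho}(1-\rho+\rho e^{-v})=e^{\kappa c\rho}(1-\kappa c\rho)\le1 .
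\]
If $i_t$ is red and null, it is
\[
e^{\kappa c\rho}\big(1-\kappa c\rho+\rho e^{-v}(e^u-1)\big)\le1+\rho(e^u-1),
\]
because $\kappa c\rho\le v$. For a null, \eqref{eq:odds} and the definition of $u$ give $r(e^u-1)\le(1-r)(1-e^{-\kappa h})$. Thus $M_t$ is a positive supermartingale with $M_0=1$.

Set $E=\log\max_tM_t$. The tail bound is Ville's inequality. The stated inequality follows because the final budget is positive.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:fdr}}]
Write $a=a_j$ and take $K=\lfloor1/\delta\rfloor$, so that $H(K)\le1+\log(1/\delta)$. We have
\[
\frac{L+cH(K)}{\eta-c}=a+\delta\,\frac{a+H(K)}{1-\delta}.
\]
Using Lemma~\ref{lem:early}, the inequality $1-e^{-a-y}\le1-e^{-a}+e^{-a}y$, and $e^{-a}(a+1)\le1$, we obtain
\[
\EE\big[\FDP\cdot1\{R\le K\}\big]\le1-e^{-a}+\delta\,\frac{1+\log(1/\delta)}{1-\delta}\le1-e^{-a}+\delta\big(\log(1/\delta)+1.5\big).
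\]
The last step uses $\delta(1+\log(1/\delta))/(1-\delta)<1/2$ for $\delta\le1/10$.

Next apply Lemma~\ref{lem:late} with $\kappa=2/\eta$. Then $v\le2\delta/(1-2\delta)\le2.5\,\delta$. Also $\zeta(1-e^{-2/\zeta})\ge2-2/\zeta>e-1$ for $\zeta\ge8$, so $u\ge1$. Hence
\begin{equation}\label{eq:late}
V\le2.5\,\delta R+2a+E .
\end{equation}
On $\{R>K\}$ we have $R>1/\delta$. Since $\EE E\le1$, it follows that $\EE[\FDP\cdot1\{R>K\}]\le\delta(3.5+2a)$. Adding the two bounds proves the theorem.
\end{proof}

\subsection{Power}\label{app:power}

\begin{lemma}\label{lem:potential}
On every run of Algorithm~\ref{alg},
\[
\underline c\sum_{\text{red nominations}}(1-\rho_t)\;\le\;\Psi_0+\bar h\sum_{\text{blue nominations}}(1-\rho_t).
\]
\end{lemma}

\begin{proof}
Let $\psi(w)=1/(e^w-1)$, so that $\Psi'=-\psi$ and $\psi'=-\psi(1+\psi)$. Consider a nomination with $\rho=\rho_t$, and put $y_j=\rho\,\psi(W_j)$ for $j\in J_t$, using the budgets before the update. By \eqref{eq:rho},
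\[
\sum_{j\in J_t}y_j=1-\rho,\qquad\text{and in particular}\qquad\rho+y_j\le1 .
\]

Suppose that the nomination is blue. For $0\le s\le h$ let $Y(s)=\rho\,\psi(W_j-s\rho)$, which is well defined because $\rho<W_j$. Then $Y(0)=y_j$ and $Y'=Y(\rho+Y)$. The function $Z=\rho+Y$ satisfies $Z(0)\le1$ and $Z'\le Z^2$, so $Z(s)\le1/(1-s)$. Since $(\log Y)'=Z$, we get $Y(s)\le y_j/(1-s)$. Hence
\[
\Psi(W_j-h\rho)-\Psi(W_j)=\int_0^hY(s)\,ds\le\bar h\,y_j .
\]

Suppose instead that it is red, and let $Y(s)=\rho\,\psi(W_j+s\rho)$. Now $Y$ is decreasing, so $(\log Y)'=-(\rho+Y)\ge-1$ and $Y(s)\ge y_je^{-s}$. Hence
\[
\Psi(W_j)-\Psi(W_j+c\rho)=\int_0^cY(s)\,ds\ge\underline c\,y_j .
\]

Summing over $j\in J_t$, the potential $\sum_{j=1}^N\Psi(W_j)$ rises by at most $\bar h(1-\rho)$ at a blue nomination and falls by at least $\underline c(1-\rho)$ at a red one. It starts at $\Psi_0$, is unchanged by discards, and is never negative.
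\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:power}}]
The coin is independent of the color, so $\EE D$ is the expectation of the sum over red nominations in Lemma~\ref{lem:potential}. The sum over blue nominations is at most $A$, which gives (a).

In (b), $\rho_t$ is $\cF_{t-1}$-measurable. By independence, the conditional odds that $i_t$ is blue given $\cF_{t-1}$ are $\zeta\ell_{i_t}\le\zeta\ell$. So the sum over blue nominations has expectation at most $\zeta\ell\,\EE D$. Lemma~\ref{lem:potential} then gives $\underline c\,\EE D\le\Psi_0+\bar h\zeta\ell\,\EE D$.
\end{proof}

\subsection{Rehearsal}\label{app:few}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:few}}]
Choose $\delta\in(\ell,\alpha)$ and set $c=\delta h\zeta$. As $h\to0$ we have $\underline c/(\bar h\zeta)\to\delta$, so we can fix $h$ with $\underline c>\bar h\zeta\ell$. In Lemma~\ref{lem:late}, $v/u\to\delta$ as $\kappa\to0$, so we can fix $\kappa$ with $v/u<\alpha$. Finally, choose $K$ and $T$ so that
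\begin{equation}\label{eq:KT}
\frac vu+\frac{\kappa+1}{uK}+\frac1T\le\alpha .
\end{equation}
Consider the auxiliary run in which all $T$ rounds are rehearsals. It is independent of $\tau$, and it agrees with the real run through the last step of round $\tau$.

\textbf{Part (a).} Let $\sigma_j$ be the first round of the auxiliary run in which $G_j$ has fewer than $K$ rejections, with $\sigma_j=\infty$ if there is none. If $\sigma_j<\tau$, then $G_j$ is closed and $R_j=0$. The event $\sigma_j=\tau$ has probability at most $1/T$. If $\sigma_j>\tau$, then $R_j\ge K$.

Condition on $\tau$ and on the history before round $\tau$. What follows is a run of Algorithm~\ref{alg} with $L_j=1$, in which members of closed subgroups are discarded. By Lemma~\ref{lem:late}, $V_j/R_j\le v/u+(\kappa+E)/(uK)$ whenever $R_j\ge K$. Now \eqref{eq:KT} gives $\FDR_j\le\alpha$.

\textbf{Part (b).} Let $\epsilon=\sqrt{N/k}$. If $\epsilon T>1$, then $\EE D\le k\le T\sqrt{Nk}$ and we are done. Otherwise, assign each nomination independently to round $r\in[T]$ with probability $\epsilon$ for each $r$, and leave it to the end with the remaining probability. By the proof of Theorem~\ref{thm:power}(b), a run started from fresh budgets loses to the coins at most $C_1N$ eligible red nominations on average, where $C_1=\Psi(1)/(\underline c-\bar h\zeta\ell)$.

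In the auxiliary run, let $B_r$ be the set of red nominations that lie in a subgroup closed at round $r$ and in no subgroup closed earlier. Given the $p$-values, $B_r$ belongs to a fixed collection of at most $3^N$ sets. For a set $B$ in this collection, the number $X_B$ of its members assigned to round $r$ is $\mathrm{Binom}(|B|,\epsilon)$. Thus $\EE\exp(\epsilon|B|/2-X_B)\le1$, and Jensen's inequality gives
\[
\EE\max_B\big(\epsilon|B|/2-X_B\big)\le N\log3 .
\]
A member of $B_r$ assigned to round $r$ is either rejected or lost to its coin. Fewer than $NK$ are rejected, by the rule for closing. So $\EE X_{B_r}\le N(K+C_1)$, and $\EE|B_r|\le2N(K+C_1+\log3)/\epsilon$.

In the real run, a red nomination is lost only if it is used in a rehearsal, lies in some $B_r$, or is lost to its coin from round $\tau$ on. Therefore
\[
\EE D\le T\epsilon k+2TN(K+C_1+\log3)/\epsilon+C_1N .
\]
Since $N\le k$, this is at most $C\sqrt{Nk}$.
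\end{proof}

\section{Optimality}

\subsection{Random Subgroups}

Suppose that $N/k\to\infty$. Put $\Lambda=\log(N/k)$, fix $\gamma\in(0,1)$, and define $s$ by $1-s=e^{-(1-\gamma)\Lambda/k}$. Draw $\cG$ by placing each $i$ in each $G_j$ independently with probability $s$, independently of the data. For each value of $\cG$, fix a valid procedure, and let $\cR$ be its rejection set. A minimum is at most an average, so an upper bound on $\EE|\cR\cap S|/k$ that holds for all such choices is an upper bound on $\Pow(N)$.

\begin{lemma}\label{lem:cover}
Let $U\subseteq[n]\setminus S$ be a random set with $\EE|U|=O(k)$, such that $(S,p,U)$ is independent of $\cG$. Then
\[
\EE\Big[1-\exp\big(-(1-\gamma)\Lambda\,|\cR\cap U|/k\big)\Big]\le\alpha+o(1).
\]
\end{lemma}

\begin{proof}
Let $J=\{j:G_j\cap S=\emptyset\}$ and $Z=|J|$. For $B\subseteq U$, let $F(B)$ be the fraction of $j\in J$ for which $G_j$ meets $B$, with $F(B)=0$ if $Z=0$. For $j\in J$, the false discovery proportion in $G_j$ is the indicator that $\cR$ meets $G_j$. Validity therefore gives $\EE[F(\cR\cap U)\mid\cG,S]\le\alpha$.

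Given $(S,U,J)$ with $Z\ge1$, each $F(B)$ is an average of $Z$ independent Bernoulli variables with mean $1-(1-s)^{|B|}$. Hoeffding's lemma and the maximal inequality for $2^{|U|}$ sub-Gaussian variables give
\[
\EE\Big[\max_{B\subseteq U}\big\{1-(1-s)^{|B|}-F(B)\big\}\;\Big|\;S,U,J\Big]\le\min\big\{1,\sqrt{|U|/Z}\big\}.
\]
For $Z=0$ we read the right side as $1$. Taking $B=\cR\cap U$, it remains to show that $Z/k\to\infty$ in probability.

With probability tending to one, $|S|\le(1+\gamma)k$. Given such an $S$, the variable $Z$ is binomial with mean
\[
N(1-s)^{|S|}\ge Ne^{-(1-\gamma^2)\Lambda}=ke^{\gamma^2\Lambda}.
\]
Since $\Lambda\to\infty$, Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Uniform Alternatives}\label{app:price}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:price}}]
Given the $p$-values, a hypothesis with $p_i\le p_*$ is null with probability $\ell$, and one with $p_i>p_*$ is certainly null.

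\textbf{Achievability.} Take $\alpha_m=p_*$, $\nu=1$ and $\lambda=1-\zeta p_*$, and nominate all of $\cM_0$. In both parts $\zeta\ell$ will be bounded, and $p_*=\ell k/((1-\ell)(n-k))$. So $(1+\zeta)p_*\to0$ and the mask is well defined. Every non-null is red and every $\ell_i$ equals $\ell$. The power is therefore at least $1-\EE D/k$.

For (a), fix $\ell_0<\ell'<\alpha'<1$, and apply Theorem~\ref{thm:few} with $(\zeta,\ell,\alpha)$ replaced by $(1,\ell',\alpha')$. The expected number of red hypotheses is $k/(1-\ell)=O(k)$, so $\EE D=O(\sqrt{Nk})=o(k)$, uniformly in $\cG$. Run this procedure with probability $\min\{1,\alpha/\alpha'\}$, and otherwise reject nothing. The result is valid at level $\alpha$. Letting $\alpha'\downarrow\ell_0$ gives $\liminf\Pow(N)\ge\min\{1,\alpha/\ell_0\}$.

For (b), fix $a'>a$. Fix $h$ small and $c$ large so that $(\bar h/h)(a/a')<\underline c$. Set
\[
L_j=L=\Lambda+\sqrt\Lambda,\qquad\eta=L/a',\qquad\zeta=\eta/h .
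\]
Then $\delta\to0$ and $\zeta\to\infty$, so Theorem~\ref{thm:fdr} bounds every $\FDR_j$ by a number $\alpha'=1-e^{-a'}+o(1)$. Moreover $\bar h\zeta\ell\to(\bar h/h)(a/a')<\underline c$ and $\Psi_0\le2ke^{-\sqrt\Lambda}$. Theorem~\ref{thm:power}(b) gives $\EE D=o(k)$, uniformly in $\cG$. Run the procedure with probability $\min\{1,\alpha/\alpha'\}$ as before, and let $a'\downarrow a$.

\textbf{Converse.} For (a), take $\cG=\{[n]\}$. The conditional expectation of the false discovery proportion, given the $p$-values and $\cR$, is at least $\ell\cdot1\{\cR\ne\emptyset\}$. So $\PP(\cR\ne\emptyset)\le\alpha/\ell$. Since $|S|/k\to1$ in $L^1$, the power is at most $\alpha/\ell_0+o(1)$.

For (b), use the random family, and let $U=\{i\notin S:p_i\le p_*\}$. Then $|U|$ is binomial with mean $\bar u=k\ell/(1-\ell)$. We have $\Lambda\bar u/k\to a$, and $\bar u\to\infty$ because $\Lambda=o(k)$. Hence $|U|/\bar u\to1$ in $L^1$. Put $\theta=|\cR\cap U|/\max\{|U|,1\}\in[0,1]$. By concavity,
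\[
1-e^{-(1-\gamma)\Lambda|\cR\cap U|/k}\;\ge\;\theta\left(1-e^{-(1-\gamma)\Lambda|U|/k}\right).
\]
Lemma~\ref{lem:cover} and bounded convergence give $(1-e^{-(1-\gamma)a})\,\EE\theta\le\alpha+o(1)$. By the first sentence of the proof,
\[
\frac{\EE|\cR\cap S|}{k}=\frac{1-\ell}{\ell}\cdot\frac{\EE|\cR\cap U|}{k}=\frac{\EE[\theta|U|]}{\bar u}=\EE\theta+o(1).
\]
Letting $\gamma\downarrow0$ gives $\limsup\Pow(N)\le\alpha/(1-e^{-a})$. The power is also at most $1$ in both parts.
\end{proof}

\subsection{Gaussian Alternatives}\label{app:gauss}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:gauss}}]
Let $\phi$ be the standard normal density. Since $k/n\to0$, we have $z_*\to\infty$. For $z_*\ge1$, the bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
\frac{z_*k}{nL_*}\le\phi(z_*)\le\frac{2z_*k}{nL_*}.
\end{equation}

\textbf{Achievability.} Fix $\epsilon\in(0,\alpha)$ and let $\alpha_m=1-\Phi(z_*+\epsilon)$. Since $\phi(z+\epsilon)\le e^{-\epsilon z}\phi(z)$, we have $\alpha_m\le e^{-\epsilon z_*}k/(nL_*)$. The expected number of non-nulls with $p_i\le\alpha_m$ is $k\Phi(b-\epsilon)$. We construct a procedure that, for large $n$, is valid at level $\epsilon$ and has power at least $\Phi(b-\epsilon)-\epsilon$.

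If $\log(N/k)\ge k$, then $n\alpha_m\le e^{-\epsilon z_*}\to0$. Rejecting every $p_i\le\alpha_m$ then controls the FWER at level $\epsilon$, which suffices.

Otherwise, use Corollary~\ref{cor:default} at level $\epsilon$ with $\Delta=\epsilon k$. Then $\eta=O(L_*)$ and $\zeta\alpha_m\to0$. Take $\nu=1$ and $\lambda=1-\zeta\alpha_m$, and nominate all of $\cM_0$. On the blue region $z_i<0<\mu/2$, so the marginal density of the $p$-value is at most $1$. On the red region it is at least $(k/n)\phi(\epsilon-b)/\phi(z_*+\epsilon)$. By \eqref{eq:mills},
\[
\ell_i\le\frac{2z_*e^{-\epsilon z_*}}{L_*\,\phi(\epsilon-b)}=o(1/L_*),
\]
which is eventually below $1/(4\eta)$. So $\EE D\le\epsilon k$, as required.

Now reject everything with probability $\alpha-\epsilon$, and use this procedure otherwise. The mixture is valid at level $\alpha$. Letting $\epsilon\downarrow0$ gives $\liminf\Pow(N)\ge\alpha+(1-\alpha)\Phi(b)$.

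\textbf{Converse.} Passing to subsequences, we may assume that $N/k$ is bounded or tends to infinity. In the first case take $\cG=\{[n]\}$. In the second take the random family with $\gamma=1/2$.

Condition on $(z,\cG,\cR)$. The events $\{i\in S\}$ are then independent, with odds
\[
\omega_i=\frac{k}{n-k}\cdot\frac{\phi(z_i-\mu)}{\phi(z_i)} .
\]
These odds increase in $z_i$. By \eqref{eq:mills}, their value $\omega_*$ at $z_*$ satisfies $\omega_*=O(L_*/z_*)=o(L_*)$. Let
\[
Q=\sum_{i\in\cR:\;z_i<z_*}\frac{\omega_i}{1+\omega_i}
\]
be the conditional mean of the number of true discoveries below $z_*$. Fix $\epsilon>0$. We claim that
\begin{equation}\label{eq:Q}
\PP(Q\ge\epsilon k)\le\alpha+o(1).
\end{equation}
We use the fact that a sum of independent Bernoulli variables with mean $y$ is at least $y/2$ with probability at least $1-4/y$.

If $N/k$ is bounded, then $\omega_*\to0$. On $\{Q\ge\epsilon k\}$, the number of false discoveries has conditional mean at least $\epsilon k/\omega_*$, which is of larger order than $k$. Also $|S|\le2k$ with probability tending to one. So on $\{Q\ge\epsilon k\}$, outside an event of vanishing probability, the false discovery proportion is $1-o(1)$. This proves \eqref{eq:Q}.

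If $N/k\to\infty$, then $L_*\to\infty$ and eventually $L_*\le\Lambda$. Form $U$ by including each null $i$ independently with probability $\min\{1,\omega_i\}$. Then $\EE|U|\le\sum_i\EE[\omega_i1\{i\notin S\}]=k$. For $z_i<z_*$, the conditional probability that $i\in U$ is
\[
\frac{\min\{1,\omega_i\}}{1+\omega_i}\ge\frac1{\max\{1,\omega_*\}}\cdot\frac{\omega_i}{1+\omega_i}.
\]
So on $\{Q\ge\epsilon k\}$, the count $|\cR\cap U|$ has conditional mean at least $\epsilon k/\max\{1,\omega_*\}$. This is of larger order than $k/L_*$, and $k/L_*\ge1$. Hence $\Lambda|\cR\cap U|/k\to\infty$ in conditional probability, uniformly on this event. Lemma~\ref{lem:cover} now gives \eqref{eq:Q}.

On $\{Q\ge\epsilon k\}$ there are at most $|S|$ true discoveries. On its complement, those below $z_*$ have conditional mean less than $\epsilon k$, and the others number at most $|\{i\in S:z_i\ge z_*\}|$. We have $|S|/k\to1$ and $|\{i\in S:z_i\ge z_*\}|/k\to\Phi(b)$ in $L^1$. Therefore
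\[
\frac{\EE|\cR\cap S|}{k}\le\Phi(b)+\big(1-\Phi(b)\big)\,\PP(Q\ge\epsilon k)+\epsilon+o(1).
\]
Applying \eqref{eq:Q} and letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\end{document}
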